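# Approximate Nonlinearity Cancellation Is Complete for Incremental Stabilization of Disturbed Discrete-Time Polynomial Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*** — We consider discrete-time polynomial systems with constant input and output matrices. Bounded disturbances of arbitrary amplitude enter every state equation of the plant and of the controller. We prove that approximate nonlinearity cancellation, introduced by De Persis, Rotulo and Tesi as a sufficient design method, is complete in this setting once the cancellation is done in suitable coordinates. Suppose that some finite-dimensional time-invariant controller, with no regularity assumed, makes all periodic forced motions locally exponentially stable, or that some polynomial controller achieves input-to-state stability (ISS). Then a cancellation law built on the dictionary of the plant achieves both ISS and incremental ISS on bounded sets. We give necessary and sufficient conditions for state and for output feedback. For state feedback, the condition is checked from noise-free data by linear algebra, and one semi-definite program returns the controller. For output feedback, a controller of the order of the plant suffices, but deciding its existence is NP-hard.

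## I. Introduction

When a design method fails, one would like to know whether the fault lies with the method or with the plant. Direct data-driven control can answer this question for linear systems. For nonlinear systems, the tractable conditions are typically only sufficient. This paper answers the question for nonlinearity cancellation.

*Related literature.* De Persis, Rotulo and Tesi [1] consider systems $x^+=AZ(x)+Bu$ with a known dictionary $Z$. Their semi-definite program (SDP) returns a law $u=KZ(x)$ that stabilizes the linear part and minimizes the norm of the nonlinear part. Stability is global if the minimum is zero, and is otherwise guaranteed only locally. In [1, Sec. VII-A] they exhibit a plant for which the SDP gives a local controller although a global one of higher degree exists. They leave output feedback and non-quadratic Lyapunov functions open.

Other data-driven designs rely on contraction [2], polynomial optimization [3], [4], ISS Lyapunov functions [5] or neural networks [6]. Each fixes a class of certificates, so its failure does not exclude other controllers. Necessary and sufficient conditions for linear systems are given in [7]. For ISS and its incremental version, see [8], [9].

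Polynomial recursions are known to be prone to divergence [10], and those of bounded degree have a special realization theory [11]. The closest structural results that we know start from an algebraic hypothesis on the Jacobian. Constant cycle products imply super-linearizability [12], and strong nilpotency is equivalent to linear triangularizability [13]. Here a hypothesis of this kind is derived from stability. We then use classical facts on matrix semigroups [14], and the pairs of subspaces that Schumacher [15] and Willems and Commault [16] developed for linear disturbance decoupling.

*Contribution.* We treat polynomial plants with constant input and output matrices, under bounded disturbances of arbitrary amplitude on all closed-loop states.

The main result shows that a cancellation law succeeds whenever any polynomial controller achieves ISS. It also succeeds whenever any finite-dimensional time-invariant controller makes the periodic forced motions locally exponentially stable. The second class includes nonsmooth, neural and optimization-based laws. Neither statement assumes a Lyapunov function. The reason is that the disturbance can make any periodic sequence a solution. Stability then bounds the traces of products of closed-loop Jacobians, and this forces a triangular structure.

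For state feedback we obtain an exact condition on noise-free data, and show that the SDP of [1] becomes complete after a computable change of norm and the addition of linear constraints. For output feedback we obtain an exact condition and an explicit controller.

*Outline.* Section II states the problem and Section III contains the main theorem. Section IV gives the data-driven design. Section V treats complexity and measurement noise, and Section VI examines the assumptions.

*Notation.* $|\cdot|$ is the Euclidean norm, $\|w\|:=\sup_k|w(k)|$, and $\|\cdot\|_F$ is the Frobenius norm. $DF$ is the Jacobian of $F$, $M^\dagger$ is the pseudoinverse of $M$, and $e_j$ is a coordinate vector. A *chain* is a nested sequence of subspaces $\{0\}=V_0\subseteq\dots\subseteq V_r$ ending with the whole space. A set is *bounded modulo* $V$ if its image in the quotient by $V$ is bounded.

## II. Framework

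The plant is

$$x^+=f(x)+Bu+d,\qquad y=Cx, \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We put $\mathcal B:=\operatorname{im}B$.

**Assumption 1.** $f(x)=AZ(x)=\overline Ax+\hat AQ(x)$, where $Z(x)=\begin{bmatrix}x\\Q(x)\end{bmatrix}$ and the entries of $Q$ are linearly independent polynomials without constant or linear terms. □

Every polynomial map with $f(0)=0$ has this form. We write $g(x):=\hat AQ(x)$, so that $Dg(0)=0$.

A *controller* of order $q\ge0$ is a system

$$z^+=\alpha(z,y)+d_c,\qquad u=\beta(z,y),\qquad z\in\mathbb R^q, \tag{2}$$

where $\alpha$ and $\beta$ are arbitrary maps. It is *static* if $q=0$ and *polynomial* if $\alpha,\beta$ are polynomial. The signal $d_c$ accounts for errors in updating its state. With $\chi:=(x,z)$ and $w:=(d,d_c)$, the closed loop is

$$\chi^+=F(\chi)+w. \tag{3}$$

**Definition 1.** We consider three properties of (3).

- **(P1)** For every $R$, the solutions with $|\chi(0)|\le R$ and $\|w\|\le R$ remain in a common bounded set.
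- **(P2)** Every periodic solution $\chi$, with its periodic input $w$, is locally exponentially stable. That is, there are $c>0$ and $\rho\in(0,1)$, which may depend on the solution, such that $|\chi'(k)-\chi(k)|\le c\rho^k|\chi'(0)-\chi(0)|$ for all solutions $\chi'$ with the same input and $\chi'(0)$ close enough to $\chi(0)$.
- **(P3)** There are $\rho\in(0,1)$, a polynomial $\gamma$ with nonnegative coefficients and $\gamma(0)=0$, and constants $c_R$, such that

$$|\chi(k)|\le\gamma(|\chi(0)|)\rho^k+\gamma(\|w\|), \tag{4}$$

$$|\chi(k)-\chi'(k)|\le c_R\big(\rho^k|\chi(0)-\chi'(0)|+\|w-w'\|\big). \tag{5}$$

Here (4) holds for all solutions, and (5) for all pairs of solutions whose initial states and inputs have norm at most $R$. □

Property (P1) is weaker than ISS, and (P2) is a weak form of incremental exponential stability. Property (P3) is ISS together with incremental ISS on bounded sets, and it implies the other two. The problem is to determine when these properties can be achieved, and by which controller.

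## III. Completeness of nonlinearity cancellation

### A. Structure of stable closed loops

We call a polynomial map $F$ *triangular* if there is a chain $(\mathcal V_i)$ such that, for all $\chi$ and $i\ge1$,

$$DF(0)\mathcal V_i\subseteq\mathcal V_i,\qquad \big(DF(\chi)-DF(0)\big)\mathcal V_i\subseteq\mathcal V_{i-1}. \tag{6}$$

In a basis adapted to the chain, (3) then reads

$$\chi_i^+=M_i\chi_i+p_i(\chi_{i+1},\dots,\chi_r)+w_i,\qquad i=1,\dots,r, \tag{7}$$

with constant matrices $M_i$ and polynomial maps $p_i$. In particular, all the matrices $DF(\chi)$ have the same eigenvalues.

**Lemma 1.** If $F$ is triangular, $F(0)=0$ and $DF(0)$ is Schur, then (P3) holds. □

*Proof.* Fix $\rho<1$ larger than the spectral radius of $DF(0)$. If the input of the linear system with matrix $M_i$ is bounded by $a\rho^k+b$, then its state is bounded by $c(|\chi_i(0)|+a)\rho^k+cb$, for a fixed $c$.

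Since $p_i(0)=0$, we have $|p_i(\xi)|\le\pi(|\xi|)$ for a polynomial $\pi$ with nonnegative coefficients and $\pi(0)=0$. Moreover,
$$\pi(a\rho^k+b)\le\pi(2a)\rho^k+\pi(2b).$$
Descending induction on $i$ in (7) gives (4). The solutions in (5) therefore stay in a ball depending only on $R$, on which the $p_i$ are Lipschitz. The same induction applied to $\chi-\chi'$ gives (5). ■

The converse needs a fact on matrices, whose proof is a standard trace argument [14].

**Lemma 2.** Let $\mathcal J$ be a set of real $N\times N$ matrices. Suppose that, for each $k$, the traces of the products of $k$ elements of $\mathcal J$ form a bounded set. Then there is a chain $(\mathcal V_i)$, invariant under $\mathcal J$, such that $\{Jv:J\in\mathcal J\}$ is bounded modulo $\mathcal V_{i-1}$ for each $v\in\mathcal V_i$. □

*Proof.* See Appendix A. ■

**Lemma 3.** Suppose that $F$ is polynomial and satisfies (P1), or that $F$ is arbitrary and satisfies (P2). Let $\mathcal D$ be the set of points where $F$ is differentiable. Then $\mathcal D$ has full measure, the set $\{DF(\chi):\chi\in\mathcal D\}$ satisfies the hypothesis of Lemma 2, and all its elements are Schur. □

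*Proof.* Any points $\chi(0),\dots,\chi(k-1)$, repeated periodically, form a solution of (3) with the periodic input $w(t)=\chi(t+1)-F(\chi(t))$. Let $\Phi$ be the $k$-step transition map for this input. It fixes $\chi(0)$. If the points lie in $\mathcal D$, the derivative of $\Phi^j$ at $\chi(0)$ is $\Lambda^j$, where
$$\Lambda:=DF(\chi(k-1))\cdots DF(\chi(0)).$$

Assume (P2). Applied to constant solutions, it gives
$$\limsup_{\chi'\to\chi}\frac{|F(\chi')-F(\chi)|}{|\chi'-\chi|}<\infty\qquad\text{for every }\chi .$$
By Stepanov's theorem [18, 3.1.9], a map with this property is differentiable almost everywhere. For points of $\mathcal D$, (P2) gives $\|\Lambda^j\|_2\le c\rho^{kj}$. Hence $\Lambda$ is Schur, and $|\operatorname{tr}\Lambda|\le n+q$. This proves all the claims.

Assume instead that $F$ is polynomial, of degree at most $\nu\ge1$, and satisfies (P1). All the iterates $\Phi^j$ are bounded by one constant $b$ on the unit ball around $\chi(0)$, and $\deg\Phi^j\le\nu^{kj}$. Bernstein's inequality states that $|P'(0)|\le(\deg P)\max_{[-1,1]}|P|$ for a univariate polynomial $P$. Applying it along lines through $\chi(0)$ gives
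$$\|\Lambda^j\|_2\le b\,\nu^{kj}\qquad\text{for all }j .$$
Thus $\Lambda$ has spectral radius at most $\nu^k$. The constant $b$, which depends on the chosen points, has disappeared, and $|\operatorname{tr}\Lambda|\le(n+q)\nu^k$.

Lemma 2 now applies. For $v\in\mathcal V_i$, the polynomial $(DF(\chi)-DF(0))v$ is bounded modulo $\mathcal V_{i-1}$ and vanishes at $\chi=0$, so it lies in $\mathcal V_{i-1}$. Hence $F$ is triangular. In (7), a constant input holds $\chi_{i+1},\dots,\chi_r$ at zero. Block $i$ is then a linear system with an arbitrary bounded additive input, so (P1) forces $M_i$ to be Schur. ■

### B. Main result

A subspace $V$ is a *stabilizability subspace* of a pair $(A_0,B)$ if each point of $V$ is the initial state of a trajectory of $\xi^+=A_0\xi+Bu$ that stays in $V$ and tends to zero [17, Ch. 4]. We need two facts from linear theory.

**Lemma 4.** Let $(V_i)$ be a chain in $\mathbb R^n$.

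(a) For each subspace $\mathcal U$, some basis of $\mathbb R^n$ contains a basis of $\mathcal U$ and a basis of every $V_i$.

(b) If all the $V_i$ are stabilizability subspaces of $(A_0,B)$, then some Schur matrix $A_0+BK_0$ leaves them all invariant. □

*Proof.* See Appendix B. ■

Given chains $(V_i)$ and $(S_i)$, part (a) provides coordinate projections $\Pi$ and $\Theta$ with

$$\ker\Pi=\mathcal B,\quad \Pi V_i\subseteq V_i,\qquad \operatorname{im}\Theta=\ker C,\quad \Theta S_i\subseteq S_i. \tag{8}$$

We choose matrices $L$ and $J$ such that $I-\Pi=BL$ and $I-\Theta=JC$.

**Theorem 1.** For the plant (1) under Assumption 1, the following are equivalent.

(i) Some polynomial controller (2), of any degree and order, achieves (P1).

(ii) Some controller (2), of any order, achieves (P2).

(iii) There are chains $(V_i)_{i=0}^r$ and $(S_i)_{i=0}^r$ in $\mathbb R^n$, with $r\le2n$ and $S_i\subseteq V_i$, and Schur matrices $\overline A+B\overline K$ and $\overline A+HC$, such that for all $i\ge1$, $x\in\mathbb R^n$ and $\kappa\in\ker C$,

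$$(\overline A+B\overline K)V_i\subseteq V_i,\qquad(\overline A+HC)S_i\subseteq S_i, \tag{9a}$$

$$Dg(x)V_i\subseteq V_{i-1}+\mathcal B, \tag{9b}$$

$$Dg(x)(S_i\cap\ker C)\subseteq S_{i-1}, \tag{9c}$$

$$\big(Dg(x+\kappa)-Dg(x)\big)V_i\subseteq S_{i-1}. \tag{9d}$$

When they hold, (P3) is achieved by the controller of order $n$

$$\begin{aligned}\hat x&=z+J(y-Cz),\\ u&=\overline K\hat x-L\hat AQ(\hat x),\\ z^+&=\overline Az+\hat AQ(\hat x)+Bu-H(y-Cz)+d_c.\end{aligned} \tag{10}$$

□

*Proof.* We first show that (iii) gives (P3) with the controller (10), and hence (i) and (ii).

Let $e:=x-z$, so that $\hat x=x-\Theta e$, and put $\Delta:=g(x)-g(\hat x)$. Apart from the additive disturbances, the closed loop is
$$\begin{aligned}x^+&=(\overline A+B\overline K)x-B\overline K\Theta e+\Pi g(\hat x)+\Delta,\\ e^+&=(\overline A+HC)e+\Delta.\end{aligned}$$
Its linear part is Schur. We verify (6) for the chain $V_i\times S_i$.

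Take $(\xi,\varepsilon)\in V_i\times S_i$ and put $\kappa:=\Theta\varepsilon$, which lies in $S_i\cap\ker C$. By (9a) and $S_i\subseteq V_i$,
$$B\overline K\kappa=(\overline A+B\overline K)\kappa-(\overline A+HC)\kappa\in V_i .$$
So the linear part preserves the chain.

The derivative of $\Delta$ in the direction $(\xi,\varepsilon)$ is
$$\big(Dg(x)-Dg(\hat x)\big)\xi+Dg(\hat x)\kappa .$$
Since $x-\hat x\in\ker C$, it lies in $S_{i-1}\subseteq V_{i-1}$ by (9c) and (9d). The derivative of $\Pi g(\hat x)$ is $\Pi Dg(\hat x)(\xi-\kappa)$, which lies in $V_{i-1}$ by (9b) and (8). Lemma 1 gives (P3).

Now assume (i) or (ii). By Lemma 3, the closed-loop Jacobians admit a chain $(\mathcal V_i)$ in $\mathbb R^{n+q}$ as in Lemma 2. Define
$$V_i:=\{\xi:(\xi,\zeta)\in\mathcal V_i\text{ for some }\zeta\},\qquad S_i:=\{\xi:(\xi,0)\in\mathcal V_i\}.$$
These are chains, and $S_i\subseteq V_i$.

The map $\Gamma(x,z):=F(x,z)-(f(x),0)$ takes values in $\mathcal B\times\mathbb R^q$ and is invariant under translations by $\ker C\times\{0\}$. Hence $\mathcal D$ and $D\Gamma$ are invariant under these translations, and on $\mathcal D$ we have

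$$DF=\begin{bmatrix}Df&0\\0&0\end{bmatrix}+D\Gamma,\qquad \operatorname{im}D\Gamma\subseteq\mathcal B\times\mathbb R^q,\qquad \ker C\times\{0\}\subseteq\ker D\Gamma. \tag{11}$$

Let $(\xi,\zeta)\in\mathcal V_i$, and let $\chi=(x,z)$ range over $\mathcal D$. The first component of $DF(\chi)(\xi,\zeta)$ is bounded modulo $V_{i-1}$, and equals $Df(x)\xi$ modulo $\mathcal B$. Thus the polynomial $Dg(x)\xi$ is bounded modulo $V_{i-1}+\mathcal B$ on a dense set. It vanishes at $x=0$, which proves (9b).

If $\xi\in S_i\cap\ker C$, then (11) gives $DF(\chi)(\xi,0)=(Df(x)\xi,0)$. The natural map $\mathbb R^n/S_{i-1}\to\mathbb R^{n+q}/\mathcal V_{i-1}$ is injective. Therefore $Dg(x)\xi$ is bounded modulo $S_{i-1}$, and (9c) follows in the same way.

For $(\xi,\zeta)\in\mathcal V_i$ and $\kappa\in\ker C$,
$$\big(DF(x+\kappa,z)-DF(x,z)\big)(\xi,\zeta)=\big((Dg(x+\kappa)-Dg(x))\xi,\;0\big).$$
The left side is bounded modulo $\mathcal V_{i-1}$. The right side is polynomial in $(x,\kappa)$ and vanishes for $\kappa=0$. This proves (9d).

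It remains to prove (9a). Fix $\chi_0=(x_0,z_0)\in\mathcal D$, and put $M:=DF(\chi_0)$ and $A_0:=Df(x_0)$. The matrix $M$ is Schur and preserves $\mathcal V_i$. By (11), for $(\xi,\zeta)\in\mathcal V_i$ the first component of $M^k(\xi,\zeta)$ is a trajectory of $(A_0,B)$. It stays in $V_i$ and tends to zero. So $V_i$ is a stabilizability subspace of $(A_0,B)$.

Dually, $M^\top$ preserves $\mathcal V_i^\perp$, whose projection on the first component is $S_i^\perp$. Also $\operatorname{im}D\Gamma^\top\subseteq\operatorname{im}C^\top\times\mathbb R^q$. So $S_i^\perp$ is a stabilizability subspace of $(A_0^\top,C^\top)$.

Lemma 4(b) gives Schur matrices $A_0+BK_0$ and $A_0+H_0C$ that preserve $(V_i)$ and $(S_i)$, respectively. Set $\overline K:=K_0+LDg(x_0)$ and $H:=H_0+Dg(x_0)J$. Then
$$\overline A+B\overline K=A_0+BK_0-\Pi Dg(x_0),\qquad \overline A+HC=A_0+H_0C-Dg(x_0)\Theta .$$
By (8), (9b) and (9c), the last terms map $V_i$ into $V_{i-1}$ and $S_i$ into $S_{i-1}$, respectively. They change neither the invariance of the chains nor the eigenvalues.

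Finally, delete each index at which the pair $(V_i,S_i)$ repeats. This preserves (9) and leaves $r\le2n$. ■

The controller (10) removes from $g$ its component along $\mathcal B$ and leaves $\Pi g$. This is an approximate cancellation in the sense of [1]. The chain determines the directions in which the remainder may be left.

### C. State feedback

Stabilizability subspaces are closed under sums, so every subspace contains a largest one. To compute it, take the largest controlled invariant subspace, and then the stabilizable subspace of the system restricted to it [17, Ch. 4].

Set $V_0^*:=\{0\}$, and let $V_i^*$ be the largest stabilizability subspace of $(\overline A,B)$ contained in

$$\{v:\ \hat A\,DQ(x)v\in V_{i-1}^*+\mathcal B\ \text{ for all }x\}. \tag{12}$$

The set (12) is described by finitely many linear equations, obtained by comparing monomials. The sequence $V_i^*$ is nondecreasing and is constant after its first repetition, hence from step $n$ on.

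**Corollary 1.** For $C=I$, the statements of Theorem 1 are equivalent to $V_n^*=\mathbb R^n$. In that case a static law $u=\overline Kx-L\hat AQ(x)$ achieves (P3). □

*Proof.* Under (iii), each $V_i$ is a stabilizability subspace. Induction with (9b) gives $V_i\subseteq V_i^*$, so $V_n^*=\mathbb R^n$. Conversely, apply Lemma 4 to the chain $(V_i^*)$ to obtain $\overline K$, $\Pi$ and $L$. The closed-loop map $(\overline A+B\overline K)x+\Pi g(x)$ is triangular, and Lemma 1 applies. ■

Thus, for these objectives, neither controller memory nor a larger dictionary gives any advantage in state feedback.

**Example 1.** Consider the plant of [1, Example 4],
$$x_1^+=x_2+x_1^3+u+d_1,\qquad x_2^+=0.5x_1+0.2x_2^2+d_2 .$$
For $i=1$, the set (12) is $\operatorname{span}e_1=\mathcal B$. Since $\overline Ae_1=0.5e_2$, no nonzero trajectory stays in it, and all the $V_i^*$ vanish. No polynomial controller (2) makes this plant ISS, and no controller (2) achieves (P2).

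The quartic global stabilizer of [1, Sec. VII-A] illustrates this. With $\omega:=0.5x_1+0.2x_2^2$, it gives $F(x)=(-0.4\omega^2,\omega)$ and
$$\omega^+=0.4d_2\,\omega+0.5d_1+0.2d_2^2 ,$$
which diverges for $d_1\equiv0$, $d_2\equiv2.5$. ■

## IV. Control design from data

Let $C=I$, and suppose that $Z$ is known while $A$ and $B$ are not. As in [1], a disturbance-free experiment of length $T$ gives matrices $U_0$, $Z_0$ and $X_1$, with columns $u(k)$, $Z(x(k))$ and $x(k+1)$ for $0\le k<T$. A plant is *consistent* if $X_1=AZ_0+BU_0$. We make no rank assumption.

When $Z_0$ has full row rank, define

$$A_{\mathbb D}=\begin{bmatrix}\overline A_{\mathbb D}&\hat A_{\mathbb D}\end{bmatrix}:=X_1Z_0^\dagger,\qquad B_{\mathbb D}:=X_1(I-Z_0^\dagger Z_0). \tag{13}$$

Run the recursion (12) for this pair. If $V_n^*=\mathbb R^n$, choose a basis as in Lemma 4(a) for $(V_i^*)$ and $\operatorname{im}B_{\mathbb D}$, ordered along the chain. Let $W$ be the matrix that maps a vector to its coordinates in this basis, and partition matrices according to the chain. Consider the following SDP in $P_1=P_1^\top$, $Y_1$ and $G_2$:

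$$\begin{aligned}\text{minimize}\quad&\|WX_1G_2\|_F\\ \text{subject to}\quad&Z_0Y_1=\begin{bmatrix}P_1\\0\end{bmatrix},\quad Z_0G_2=\begin{bmatrix}0\\I\end{bmatrix},\quad\begin{bmatrix}P_1&(X_1Y_1)^\top\\X_1Y_1&P_1\end{bmatrix}\succ0,\\ &WP_1W^\top\text{ block diagonal},\quad WX_1Y_1W^\top\text{ block upper triangular}.\end{aligned} \tag{14}$$

The first line of constraints is that of [1, Theorem 3]. The weight $W$ and the second line are new.

**Theorem 2.** Under Assumption 1 and for noise-free data, the following are equivalent.

(i) Some static law $u=\beta(x)$ either achieves (P2) for all consistent plants, or is polynomial and achieves (P1) for all consistent plants.

(ii) $Z_0$ has full row rank, and the recursion (12) for the pair (13) gives $V_n^*=\mathbb R^n$.

When they hold, (14) has a minimizer. For every minimizer, the law $u=KZ(x)$ with $K=U_0\begin{bmatrix}Y_1P_1^{-1}&G_2\end{bmatrix}$ achieves (P3) for all consistent plants. □

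*Proof.* Assume (ii). If $Z_0G=I$ and $K=U_0G$, every consistent plant has the closed-loop map $X_1GZ(x)$ [1, Lemma 1]. The solutions of $Z_0G=I$ are $G=Z_0^\dagger+(I-Z_0^\dagger Z_0)\Xi$ with $\Xi$ arbitrary, and for them $X_1G=A_{\mathbb D}+B_{\mathbb D}\Xi$. Write $G=\begin{bmatrix}G_1&G_2\end{bmatrix}$.

By Lemma 4(b), we can choose $G_1$ so that $X_1G_1$ is Schur and preserves $(V_i^*)$. A block triangular Schur matrix has a block diagonal Lyapunov matrix, because a diagonal scaling makes its off-diagonal blocks arbitrarily small. This gives $P_1$, and with $Y_1=G_1P_1$ the program is feasible.

The rows of $WX_1G_2$ that correspond to basis vectors in $\operatorname{im}B_{\mathbb D}$ are free, and the other rows are fixed. The minimum is therefore attained exactly when $X_1G_2=\Pi\hat A_{\mathbb D}$, where $\Pi$ is the coordinate projection with kernel $\operatorname{im}B_{\mathbb D}$.

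At any minimizer, $M:=X_1Y_1P_1^{-1}$ is Schur by the matrix inequality. It preserves the chain, because
$$WMW^{-1}=(WX_1Y_1W^\top)(WP_1W^\top)^{-1}.$$
By (12), the closed-loop map $Mx+\Pi\hat A_{\mathbb D}Q(x)$ is triangular. Lemma 1 gives (P3), and hence (i).

Assume (i), and let $F$ be the closed-loop map of the true plant. Take any $a,b$ with $a^\top Z_0+b^\top U_0=0$, and put $\phi:=a^\top Z+b^\top\beta$. For every $v\in\mathbb R^n$, the plant $(A+va^\top,B+vb^\top)$ is consistent, and its closed-loop map is $F+v\phi$.

By Lemma 3 for $v=0$ and $v=e_1$, both $F$ and $\phi$ are differentiable almost everywhere. At such points, the same lemma shows that $DF+vD\phi$ is Schur for every $v$. Its trace is affine in $v$ and bounded, so

$$D\phi=0\quad\text{almost everywhere}. \tag{15}$$

For $b=0$, (15) and Assumption 1 force $a=0$. Thus $Z_0$ has full row rank.

Next let $\ell^\top B_{\mathbb D}=0$, and choose $a^\top=\ell^\top(A-A_{\mathbb D})$ and $b^\top=\ell^\top B$. Then $a^\top Z_0+b^\top U_0=\ell^\top B_{\mathbb D}=0$ and $\phi=\ell^\top(F-A_{\mathbb D}Z)$. By (15),
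$$\operatorname{im}(DF-A_{\mathbb D}DZ)\subseteq\operatorname{im}B_{\mathbb D}\quad\text{almost everywhere}.$$
This is (11) for the pair (13), with $C=I$ and $q=0$. In that case the derivation of (9) uses only Lemma 3 and the validity of (11) on a dense set. Hence (9) holds for the pair (13), and Corollary 1 gives (ii). ■

If $\begin{bmatrix}U_0\\Z_0\end{bmatrix}$ has full row rank, only the true plant is consistent. By Corollary 1, failure of (ii) then excludes dynamic controllers (2) as well.

**Example 2.** Let $x_1^+=u+d_1$ and $x_2^+=2x_2+x_2^2+u+d_2$, with $Q(x)=x_2^2$ and data of full row rank. Exact cancellation is impossible. Minimizing the Euclidean norm leaves the term $\frac12(-1,1)^\top x_2^2$. The trace of the closed-loop Jacobian is then unbounded, so (P1) fails by Lemma 3.

The recursion gives $V_1^*=\operatorname{span}e_1$ and $V_2^*=\mathbb R^2$. The program (14) leaves the term $-e_1x_2^2$, which is larger in Euclidean norm, and achieves (P3). One optimal law is $u=-2x_2-x_2^2$. ■

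## V. Extensions

### A. Complexity of output feedback

Condition (iii) of Theorem 1 is a first-order statement over the reals, so it is decidable for rational plants by the Tarski–Seidenberg theorem. However, (9d) couples the two chains, and this coupling makes the problem hard.

**Theorem 3.** Deciding the statements of Theorem 1 is NP-hard, even for cubic plants with $\overline A=0$ and coefficients in $\{0,1\}$. □

*Proof.* We use the betweenness problem, which is NP-complete [19]. Given a finite set and a list of triples $(a,b,c)$ of distinct elements, it asks for a total order in which each $b$ lies between its $a$ and $c$.

Introduce one state for each element, and six further states $s,p,q,p',q',t$ for each triple. For each triple, add the following terms to the state equations.

| Term | $x_b^2$ | $x_s$ | $x_p^2$ | $x_q^2$ | $x_a^2$ | $x_c^2$ | $x_{p'}$ | $x_t^2$ |
|---|---|---|---|---|---|---|---|---|
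| Equation of | $s$ | $p$ | $a$ | $c$ | $p'$ | $q'$ | $t$ | $b$ |

Multiply each term by its own new state $\eta$, whose equation contains only the disturbance. Each triple has two inputs, with directions $e_p+e_q$ and $e_t$. The outputs are all the states $\eta$ and, for each triple, $x_s$ and $x_{p'}+x_{q'}$.

Suppose that a valid order exists. For a given triple, let $\eta_1$ and $\eta_2$ be the multipliers of $x_s$ and $x_{p'}$.

- If $a<b<c$, use the inputs $0$ and $-\eta_2(x_{p'}+x_{q'})$. The paths of influence between elements are $b\to s\to p\to a$ and $c\to q'\to t\to b$.
- If $c<b<a$, use the inputs $-\eta_1x_s$ and $0$. The paths are $b\to s\to q\to c$ and $a\to p'\to t\to b$.

Every such path descends in the order, so the dependency graph is acyclic. The closed loop is triangular with zero linear part, and Lemma 1 applies.

Conversely, assume (9). Let $o(j)$ be the least $i$ such that the coordinate $x_j$ does not vanish identically on $V_i$. Each inclusion in (9b)–(9d) holds separately for the coefficient of each $\eta$.

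Consider a term $\eta x_j^2$ in the equation of state $l$. Every squared variable is unmeasured, so we may take $\kappa=e_j$ in (9d). We obtain

$$e_l\in S_{o(j)-1},\qquad\text{hence}\qquad o(l)<o(j). \tag{16}$$

Condition (9b) gives $e_p\in V_{o(s)-1}+\mathcal B$. The functional $x_p-x_q$ vanishes on $\mathcal B$, so $\min\{o(p),o(q)\}<o(s)$. With (16), this gives $\min\{o(a),o(c)\}<o(b)$.

Let $i:=\max\{o(a),o(c)\}$. By (16), $e_{p'}-e_{q'}\in S_i\cap\ker C$. Then (9c) gives $e_t\in S_{i-1}$, so $o(b)<o(t)<i$. Ordering the elements by $o$, with ties broken arbitrarily, solves the instance. ■

### B. Measurement noise

Suppose now that $y=Cx+v$, and include $v$ among the disturbances in Definition 1.

**Corollary 2.** If, with measurement noise, some polynomial controller (2) achieves (P1) or some controller (2) achieves (P2), then a *linear* controller of the same order achieves (P3). □

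*Proof.* Take $\Gamma$ and $\chi_0=(x_0,z_0)$ from the proof of Theorem 1, applied with $v\equiv0$. By (11),
$$F_0(\chi):=(f(x),0)+D\Gamma(\chi_0)\chi$$
is the closed-loop map of a linear controller, and $DF_0(\chi_0)=DF(\chi_0)$ is Schur.

Let $x(k)$ be any periodic sequence, and set $v(k):=C(x_0-x(k))$. For a suitable periodic $w$, the sequence $(x(k),z_0)$ solves the original closed loop. The controller is always evaluated at $(z_0,Cx_0)$ along this solution, so the one-step Jacobians are $DF_0(x(k),z_0)$.

The argument of Lemma 3 bounds the traces of their products. Since $DF_0$ does not depend on $z$, Lemma 2 applies to all the Jacobians of $F_0$. As $F_0$ is polynomial, it is triangular. With a linear controller $v$ enters additively, and Lemma 1 gives (P3). ■

## VI. Discussion

### A. Role of the assumptions

The word "polynomial" cannot be removed from Theorem 1(i). Let $\varphi(s):=s+s^3$ and consider
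$$x_1^+=2x_1+\varphi(x_2)+d_1,\qquad x_2^+=u+d_2 .$$
For $i=1$, the set (12) is $\operatorname{span}e_1$, on which the eigenvalue $2$ cannot be moved. So all the $V_i^*$ vanish. Yet with $\omega:=2x_1+\varphi(x_2)$, the analytic law $u=\varphi^{-1}(-2\omega)$ gives $|\omega^+|\le c_R(1+|\omega|^{2/3})$ for $|d|\le R$. It achieves (P1), although no controller achieves (P2).

The assumption of noise-free data cannot simply be dropped either. Suppose that $Q$ has at least one entry and that noise makes an open set of plants consistent with the data. Changing the $(j,l)$ entry of $\hat A$ by $\epsilon$ changes $\operatorname{tr}DF$ by $\epsilon\,\partial Q_l/\partial x_j$, which is unbounded for a suitable $j$. By Lemma 3, no single controller achieves (P2) for all these plants, and no polynomial one achieves (P1). This supports the choice of regional guarantees for noisy data in [1, Sec. VI].

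### B. The disturbance-free case

Example 1 shows that (9) is not necessary for global stability without disturbances. For that case we prove only a weaker necessary condition, and only for rational coefficients. It says that cancellations must keep the degrees of the iterates subexponential, that is, the algebraic entropy [20] must vanish. The bound on denominators in the proof is an elementary height estimate of the kind used in arithmetic dynamics [21].

**Proposition 1.** Let $F:\mathbb R^N\to\mathbb R^N$ be polynomial with rational coefficients, and let $\nu_k:=\max\{1,\deg F^k\}$. If all solutions of $\chi^+=F(\chi)$ are bounded, then $\nu_k^{1/k}\to1$. □

*Proof.* Suppose not, and put $\sigma_k:=\nu_0+\dots+\nu_{k-1}$. If $\nu_k/\sigma_k$ tended to zero, $\sigma_k$ would be subexponential. So there is $c$ with $\sigma_k\le c\nu_k$ for infinitely many $k$, and $\nu_k\to\infty$ along these indices.

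Let $\ell$ be a common denominator of the coefficients of $F$. From $F^{k+1}=F^k\circ F$, induction shows that $\ell^{\sigma_k}F^k$ has integer coefficients. For the large indices above, some entry $P$ of $F^k$ therefore has a monomial of degree $\nu_k$ whose coefficient has modulus at least $\ell^{-c\nu_k}$. Expanding $P$ in products of Chebyshev polynomials on $\mathcal C:=[-R,R]^N$ gives
$$\max_{\mathcal C}|P|\ge\big(R/(2\ell^c)\big)^{\nu_k}.$$

The Remez inequality of [22] gives $\max_{\mathcal C}|P|\le(8N)^{\deg P}\sup_{\mathcal E}|P|$ for each measurable $\mathcal E\subseteq\mathcal C$ of at least half the volume of $\mathcal C$. For $R>32N\ell^c$, it follows that $|F^k|>2^{\nu_k}$ on at least half of $\mathcal C$. A set of positive measure lies in infinitely many of these sets, and its points have unbounded solutions. ■

## VII. Conclusions

For polynomial plants with constant input and output matrices, under arbitrary bounded disturbances on all closed-loop states, cancellation in suitable coordinates achieves ISS whenever a polynomial controller does. It achieves incremental exponential stability on bounded sets whenever any finite-dimensional time-invariant controller does. For state feedback, the test and the design can both be carried out from noise-free data. Disturbances confined to a subspace, including the case of unperturbed controller states, are not covered by these equivalences and remain open.

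## Appendix

### A. Proof of Lemma 2

Let $\mathcal A$ be the algebra spanned by $I$ and the products of elements of $\mathcal J$. Define
$$\mathcal I:=\{X\in\mathcal A:\ \operatorname{tr}(XY)=0\text{ for all }Y\in\mathcal A\}.$$
This is a two-sided ideal. Each $X\in\mathcal I$ has $\operatorname{tr}X^j=0$ for all $j\ge1$, and so is nilpotent. By Levitzki's theorem [14], a semigroup of nilpotent matrices is simultaneously strictly triangularizable. Hence every product of $N$ elements of $\mathcal I$ vanishes.

Let $\mathcal V_0:=\{0\}$, and let $\mathcal V_i$ be the common kernel of all products of $i$ elements of $\mathcal I$. These subspaces form a chain. It is invariant under $\mathcal A$, and $\mathcal I\mathcal V_i\subseteq\mathcal V_{i-1}$.

Choose finitely many products $Y_l$, including $I$, that span $\mathcal A$. The linear map $X\mapsto(\operatorname{tr}XY_l)_l$ on $\mathcal A$ has kernel $\mathcal I$, and is bounded on $\mathcal J$ by hypothesis. So every element of $\mathcal J$ is the sum of an element of a fixed bounded set and an element of $\mathcal I$. The claim follows. ■

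### B. Proof of Lemma 4

(a) At stage $i$, extend the basis of $V_{i-1}$ by vectors of $\mathcal U\cap V_i$ to a basis of $V_{i-1}+(\mathcal U\cap V_i)$, and then extend it to a basis of $V_i$. The first extension uses $\dim(\mathcal U\cap V_i)-\dim(\mathcal U\cap V_{i-1})$ vectors. In total, $\dim\mathcal U$ independent vectors of $\mathcal U$ are chosen.

(b) Suppose that $K_0$ is defined on $V_{i-1}$, so that $A_0+BK_0$ preserves $V_0,\dots,V_{i-1}$ and is Schur on $V_{i-1}$. Since $A_0V_i\subseteq V_i+\mathcal B$, we can extend $K_0$ to $V_i$ so that $V_i$ is invariant.

The trajectories that stay in $V_i$ are the solutions of $\xi^+=(A_0+BK_0)\xi+b$ with $b\in\mathcal B\cap V_i$. Every state of the induced system on $V_i/V_{i-1}$ can therefore be steered asymptotically to zero, so that system is stabilizable by a linear feedback. Adding this feedback to $K_0$ changes nothing on $V_{i-1}$ and completes the induction. ■

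## References

[1] C. De Persis, M. Rotulo, and P. Tesi, "Learning controllers from data via approximate nonlinearity cancellation," *IEEE Trans. Autom. Control*, vol. 68, 2023; arXiv:2201.10232.

[2] Z. Hu, C. De Persis, and P. Tesi, "Enforcing contraction via data," arXiv preprint, 2024.

[3] T. Dai and M. Sznaier, "A semi-algebraic optimization approach to data-driven control of continuous-time nonlinear systems," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[4] M. Guo, C. De Persis, and P. Tesi, "Data-driven stabilization of nonlinear polynomial systems with noisy data," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] H. Chen, A. Bisoffi, and C. De Persis, "Data-driven input-to-state stabilization," arXiv preprint, 2024.

[6] Z. Hu, Z.-W. Liu, and C. Wang, "Learning neural controllers for nonlinear systems from data," arXiv:2608.29303, 2026.

[7] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

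[8] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, 2001.

[9] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[10] D. B. H. Cline and H. H. Pu, "Geometric transience of nonlinear time series," *Statistica Sinica*, vol. 11, 2001.

[11] E. D. Sontag, "Discrete-time polynomial systems with inputs and outputs: Structure, reachability, observability, and minimal realizations," arXiv:2609.36423, 2026.

[12] M.-A. Belabbas and X. Chen, "A sufficient condition for the super-linearization of polynomial systems," arXiv:2301.04048, 2023.

[13] A. van den Essen and E. Hubbers, "Polynomial maps with strongly nilpotent Jacobian matrix and the Jacobian conjecture," *Linear Algebra Appl.*, vol. 247, 1996.

[14] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.

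[15] J. M. Schumacher, "Compensator synthesis using (C,A,B)-pairs," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[16] J. C. Willems and C. Commault, "Disturbance decoupling by measurement feedback with stability or pole placement," *SIAM J. Control Optim.*, vol. 19, 1981.

[17] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[18] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[19] J. Opatrny, "Total ordering problem," *SIAM J. Comput.*, vol. 8, 1979.

[20] M. P. Bellon and C.-M. Viallet, "Algebraic entropy," *Commun. Math. Phys.*, vol. 204, 1999.

[21] S. Kawaguchi and J. H. Silverman, "On the dynamical and arithmetic degrees of rational self-maps of algebraic varieties," *J. Reine Angew. Math.*, vol. 713, 2016.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, 1973.
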